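\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Mc}{\mathcal{M}^c(\Omega)}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pers}{\mathrm{Pers}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\FG}{\mathrm{FG}}
\newcommand{\SkFG}{\mathrm{SkFG}}
\newcommand{\MFG}{\mathrm{MFG}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\br}[1]{\langle #1\rangle}

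\title{Homogeneous Regularized Optimal Transport with Boundary on arbitrary domains: a sharp dichotomy and a jointly convex model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lacombe introduced a homogeneous entropic regularization of Optimal Transport with Boundary and proved that, on a bounded domain, its Sinkhorn divergence induces the same convergence as the unregularized cost. We show that this statement holds if and only if the \emph{boundary} of the domain is bounded. In particular it fails, at every limit measure, on the half-plane of persistence diagrams. We then construct another homogeneous entropic regularization for which the statement holds on every domain. It holds uniformly over bounded regularization parameters, with an explicit modulus whose order cannot be improved in general. This model is jointly convex, needs no debiasing, and is solved by a Sinkhorn-type algorithm.
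\end{abstract}

\section{Introduction}

Figalli and Gigli \cite{fg} defined a transportation cost $\FG$ between measures on an open set $\Omega\subset\R^d$ in which mass may be exchanged freely with $\partial\Omega$, at the price of moving it there. This model is known as Optimal Transport with Boundary (OTB). Divol and Lacombe \cite{dl} showed that on the half-plane $\{t_1<t_2\}$ it extends the usual distance between persistence diagrams, so that one of its main applications takes place on an unbounded domain.

Transport costs are commonly replaced by their entropic regularizations \cite{cuturi}, which are then debiased into Sinkhorn divergences. On compact spaces these divergences are positive definite, are convex in each argument and metrize weak convergence, both in the balanced case \cite{feydy} and for the usual unbalanced models \cite{sejourne}. They are not jointly convex \cite[\S7.2]{lavenant}. Lacombe \cite{lacombe} observed that the unbalanced models can depend on the unit of mass, and proposed a regularization term which is homogeneous in the input measures. For OTB this gives a divergence $\SkFG_\eps$, and the main result \cite[Prop.~5.8]{lacombe} is that, for $\Omega$ bounded and $\eps>0$ fixed,
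\begin{equation}\label{eq:equiv}
\SkFG_\eps(\alpha_n,\alpha)\to0\quad\Longleftrightarrow\quad\FG(\alpha_n,\alpha)\to0 .
\end{equation}

To our knowledge this remains the only result of its kind for OTB. It does not cover the half-plane, and it gives no estimate. Moreover, convexity is no longer guaranteed in the homogeneous model, and \cite[\S6]{lacombe} raises the question of recovering it. The closest quantitative result we know of concerns probability measures: Feng \cite[Thm.~6.4]{feng} bounds $W_2^2$ by a multiple of the balanced Sinkhorn divergence plus an error of order $\eps d$. That error does not vanish at fixed $\eps$.

\subsection*{Outline and Contributions}

\begin{itemize}
\item Section~\ref{sec:background} recalls OTB and its homogeneous regularization (ROTB).
\item Section~\ref{sec:rotb} determines when \eqref{eq:equiv} holds: exactly when $\partial\Omega$ is bounded (Theorem~\ref{thm:rotb}). On the other domains, the missing condition is the convergence of total persistences. We also show that $\SkFG_\eps$ is not convex, and that \eqref{eq:equiv} is not uniform in $\eps$.
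\item Section~\ref{sec:model} introduces a different regularization, $\MFG_\eps$. Like $\SkFG_\eps$ it is homogeneous, positive definite and continuous. It is also jointly convex and needs no debiasing. For measures with bounded supports it is computed by a geometrically convergent Sinkhorn-type algorithm.
\item Section~\ref{sec:comparison} proves a two-sided comparison between $\MFG_\eps$ and $\FG$, with constants that depend only on the dimension (Theorem~\ref{thm:main}). It gives the analogue of \eqref{eq:equiv} on every domain and along every bounded sequence $(\eps_n)_n$, with a rate that is optimal in general.
\end{itemize}

\section{Background}\label{sec:background}

\subsection{Preliminary definitions and notation}

Throughout, $\Omega\subsetneq\R^d$ is a non-empty open set, with no assumption of boundedness or regularity. We set
\[
c(x,y)=|x-y|^2,\qquad r(x)=\mathrm{dist}(x,\R^d\setminus\Omega),\qquad w=r^2 .
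\]
The function $r$ is $1$-Lipschitz on $\R^d$. Measures are non-negative and Radon. We write $m(\mu)$ for the total mass, $\br{f,\mu}=\int f\dd\mu$, and $(f\oplus g)(x,y)=f(x)+g(y)$. Weak convergence is tested against bounded continuous functions, and vague convergence against compactly supported ones. Vague convergence of finite measures together with convergence of their masses implies weak convergence.

For probability measures $p,k$ and a function $u$ that is non-negative or $p$-integrable, the Donsker--Varadhan inequality reads
\begin{equation}\label{eq:dv}
\br{u,p}\le\KL(p|k)+\log\br{e^u,k}.
\end{equation}

Given $\eps>0$, let $K=e^{-c/\eps}$, $K\xi=\int K(\cdot,y)\dd\xi(y)$ and $\br{\xi,\xi'}_K=\br{K\xi,\xi'}$. One has $K(x,y)=\int G(z-x)G(z-y)\dd z$ for a Gaussian $G$ with $\|G\|_{L^2}=1$. Hence $\|\xi\|_K=\|G*\xi\|_{L^2}$, even when $\xi$ has infinite mass. For measures of finite norm,
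\begin{equation}\label{eq:kernel}
\|K\xi-K\xi'\|_\infty\le\|\xi-\xi'\|_K,\qquad \sup_z\xi(B(z,1))\le e^{2/\eps}\|\xi\|_K .
\end{equation}
Consequently, $\|\xi_n-\xi\|_K\to0$ implies $\xi_n\to\xi$ vaguely on $\R^d$. Indeed, by \eqref{eq:kernel} the sequence is vaguely relatively compact, and any cluster point $\xi'$ is tempered and satisfies $K\xi'=K\xi$. Taking Fourier transforms gives $\xi'=\xi$. We denote the Fourier transform by $\FF$.

\subsection{Optimal Transport with Boundary}

For a measure $\alpha$ on $\Omega$, let $\hat\alpha=w\alpha$, and let $\Pers(\alpha)=m(\hat\alpha)$ be its total persistence. The set $\Mc$ consists of the measures with finite total persistence; their mass may be infinite. We always write
\[
a=\Pers(\alpha),\qquad b=\Pers(\beta),\qquad a_n=\Pers(\alpha_n).
\]
A measure $\pi$ on $\Omega\times\Omega$ is \emph{admissible} for $(\alpha,\beta)$ if its marginals satisfy $\pi_1\le\alpha$ and $\pi_2\le\beta$. As in \cite[Prop.~5.2]{lacombe}, we write the cost of Figalli and Gigli as
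\[
\FG(\alpha,\beta)=\inf_{\pi\text{ admissible}}\cost(\pi),\qquad
\cost(\pi)=\br{c,\pi}+\br{w,\alpha-\pi_1}+\br{w,\beta-\pi_2}.
\]
It is subadditive in $(\alpha,\beta)$, since plans can be added. The next lemma goes back to \cite{fg,dl}. A proof for arbitrary $\Omega$ is given in the appendix.

\begin{lemma}\label{lem:cv}
One has $|\sqrt a-\sqrt b|^2\le\FG(\alpha,\beta)$. Moreover, $\FG(\alpha_n,\alpha)\to0$ if and only if $\hat\alpha_n\to\hat\alpha$ weakly on $\Omega$.
\end{lemma}

\subsection{The ROTB model}

For $\alpha,\beta\ne0$, the regularized cost of \cite{lacombe} is
\[
\FG_\eps(\alpha,\beta)=\inf_\pi\ \cost(\pi)+\eps\int\Big(\log\frac{\sqrt{ab}\dd\pi}{\mathrm d(\hat\alpha\otimes\hat\beta)}-1\Big)\dd\pi+\frac\eps2(a+b),
\]
where $\pi\ll\hat\alpha\otimes\hat\beta$ is finite and admissible. If one of the measures is zero, the value is $(1+\eps/2)(a+b)$. The associated Sinkhorn divergence is
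\[
\SkFG_\eps(\alpha,\beta)=\FG_\eps(\alpha,\beta)-\tfrac12\FG_\eps(\alpha,\alpha)-\tfrac12\FG_\eps(\beta,\beta).
\]

Set $\gamma_\alpha=e^{w/\eps}\hat\alpha/\sqrt a$ and $\gamma_0=0$. Then $\FG_\eps=(1+\eps/2)(a+b)-\eps H$, where
\begin{equation}\label{eq:H}
H(\alpha,\beta)=\sup_\pi\int\Big(1-\log\frac{\mathrm d\pi}{\mathrm d(K\cdot\gamma_\alpha\otimes\gamma_\beta)}\Big)\dd\pi ,\qquad H(\alpha,0)=H(0,\beta)=0 .
\end{equation}
The integrals can be merged in this way because $w\oplus w$ and the negative part of the logarithm in $\FG_\eps$ are $\pi$-integrable. Therefore
\begin{equation}\label{eq:SH}
\SkFG_\eps(\alpha,\beta)=\eps\big(\tfrac12H(\alpha,\alpha)+\tfrac12H(\beta,\beta)-H(\alpha,\beta)\big).
\end{equation}
Finally, the inequality $s(1-\log s)\le st+e^{-t}$ gives, for all Borel functions $\phi,\phi'\ge0$,
\begin{equation}\label{eq:weakH}
H(\alpha,\beta)\le\br{\phi,\alpha}+\br{\phi',\beta}+\br{e^{-\phi}\gamma_\alpha,e^{-\phi'}\gamma_\beta}_K .
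\end{equation}

\section{Convergence and non-convergence in the ROTB model}\label{sec:rotb}

\begin{theorem}\label{thm:rotb}
Let $\eps>0$ and $\alpha\in\Mc$.
\begin{enumerate}
\item On every domain, $\FG(\alpha_n,\alpha)\to0$ if and only if both $\SkFG_\eps(\alpha_n,\alpha)\to0$ and $\Pers(\alpha_n)\to\Pers(\alpha)$.
\item If $\partial\Omega$ is bounded, then $\SkFG_\eps(\alpha_n,\alpha)\to0$ implies $\Pers(\alpha_n)\to\Pers(\alpha)$, so that \eqref{eq:equiv} holds.
\item If $\partial\Omega$ is unbounded, there is a sequence with $\SkFG_\eps(\alpha_n,\alpha)\to0$ and $\FG(\alpha_n,\alpha)\to+\infty$.
\end{enumerate}
\end{theorem}

Point 2 contains the result of \cite{lacombe} and extends it to exterior domains, on which both $c$ and $w$ are unbounded. Point 3 shows that no further extension is possible.

\subsection{The symmetric problem}

The proof relies on recovering $\alpha$ from the solution of the problem $H(\alpha,\alpha)$. For $t\ge0$ and $\|\xi\|_K<\infty$, define the continuous function
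\[
\Phi_t[\xi]=\max\big(\sqrt t\,e^{-w/\eps},\ w\,K\xi\big).
\]
The change of variable in the next lemma and the bound \eqref{eq:lowerK} follow \cite{feydy,sejourne,lacombe}.

\begin{lemma}\label{lem:self}
Let $\alpha\neq0$. There is a measure $\xi_\alpha$ on $\Omega$ with $0<\|\xi_\alpha\|_K<\infty$ such that, with $\phi_\alpha=\log_+(we^{w/\eps}K\xi_\alpha/\sqrt a)$,
\begin{equation}\label{eq:self}
\xi_\alpha=e^{-\phi_\alpha}\gamma_\alpha,\qquad \hat\alpha=\Phi_a[\xi_\alpha]\,\xi_\alpha,\qquad H(\alpha,\alpha)=2\br{\phi_\alpha,\alpha}+\|\xi_\alpha\|_K^2 .
\end{equation}
One has $(K\xi_\alpha)\xi_\alpha\le\alpha$, with equality on $\{\phi_\alpha>0\}$. With the conventions $\xi_0=0$ and $\phi_0=0$, all $\alpha,\beta\in\Mc$ satisfy
\begin{equation}\label{eq:lowerK}
\SkFG_\eps(\alpha,\beta)\ge\frac\eps2\|\xi_\alpha-\xi_\beta\|_K^2 .
\end{equation}
\end{lemma}

\begin{proof}
Consider $s\mapsto-2\br{\log s,\alpha}+\|s\gamma_\alpha\|_K^2$ on the weakly compact set $\{0\le s\le1\}\subset L^2(\hat\alpha)$. This functional is convex, lower semicontinuous by Fatou's lemma, and finite at $s=e^{-w/\eps}$. It thus has a minimizer $s$, which is positive a.e. Let $\xi=s\gamma_\alpha$.

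Let $E$ be a Borel set, relatively compact in $\Omega$. The competitor $(1-t1_E)s$ is allowed for small $t>0$, and also for small $t<0$ if $\sup_Es<1$. Differentiating at $t=0$ gives $(K\xi)\xi\le\alpha$, with equality on $\{s<1\}$. In terms of densities, $s\,we^{w/\eps}K\xi/\sqrt a\le1$ a.e., with equality where $s<1$. This means $s=e^{-\phi_\alpha}$, and the first two identities follow.

The plan $\pi=K\cdot\xi\otimes\xi$ is admissible. Its value in \eqref{eq:H} is $\br{1+\phi_\alpha\oplus\phi_\alpha,\pi}=\|\xi\|_K^2+2\br{\phi_\alpha,\alpha}$, which is optimal by \eqref{eq:weakH}. Finally, \eqref{eq:lowerK} follows from \eqref{eq:SH} and from \eqref{eq:weakH} applied to $(\phi_\alpha,\phi_\beta)$.
\end{proof}

In the rest of this section we write $\xi,\phi$ for $\xi_\alpha,\phi_\alpha$, we write $\xi_n,\phi_n$ for $\xi_{\alpha_n},\phi_{\alpha_n}$, and we set $S_n=\SkFG_\eps(\alpha_n,\alpha)$. If $S_n\to0$, then $\xi_n\to\xi$ vaguely and $K\xi_n\to K\xi$ uniformly. By \eqref{eq:self},
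\begin{equation}\label{eq:vague}
S_n\to0\ \text{ and }\ a_n\to t\qquad\Longrightarrow\qquad\hat\alpha_n\to\Phi_t[\xi]\,\xi\ \text{ vaguely on }\R^d .
\end{equation}
Let $\Psi(t)=\br{\Phi_t[\xi],\xi}$ be the mass of this limit. Note that $\Psi(a)=a$ and that $\Psi(t)/\sqrt t$ is non-increasing.

\subsection{Arbitrary domains}

\begin{proof}[Proof of Theorem~\ref{thm:rotb}, point 1]
If $S_n\to0$ and $a_n\to a$, then \eqref{eq:vague} gives $\hat\alpha_n\to\hat\alpha$ vaguely. The masses converge, so Lemma~\ref{lem:cv} applies.

Conversely, assume that $\hat\alpha_n\to\hat\alpha$ weakly, so that $a_n\to a$. If $\alpha=0$, then \eqref{eq:weakH} with both functions equal to $w/\eps$ gives $H(\alpha_n,\alpha_n)\le(1+2/\eps)a_n\to0$. Let now $\alpha\ne0$. Since $S_n\ge0$, it is enough to prove
\[
\limsup_nH(\alpha_n,\alpha_n)\le H(\alpha,\alpha)\le\liminf_nH(\alpha_n,\alpha).
\]

For the first inequality, let $\phi^M=\max(\phi,w/\eps-M)$ with $M>0$. Since $\phi\le w/\eps+w\|\xi\|_K/\sqrt a$, the functions $\phi^M/w$ and $e^{w/\eps-\phi^M}$ are bounded and continuous on $\Omega$. By \eqref{eq:weakH} and weak convergence, $\limsup_nH(\alpha_n,\alpha_n)\le2\br{\phi^M,\alpha}+\|\xi\|_K^2$. We conclude by dominated convergence as $M\to\infty$.

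For the second, take $\chi\in\mathcal C_c(\Omega)$ with $0\le\chi<1$, and let $\pi_n=K\cdot(\chi e^{-\phi}\gamma_{\alpha_n})\otimes(\chi\xi)$. The densities of its marginals with respect to $\alpha_n$ and $\alpha$ both converge uniformly to
\[
\chi e^{-\phi}we^{w/\eps}K(\chi\xi)/\sqrt a\ \le\ \max\chi<1 .
\]
So $\pi_n$ is admissible for large $n$. Its value in \eqref{eq:H} is $\br{1+\phi\oplus\phi,\pi_n}$, which tends to $\br{1+\phi\oplus\phi,K\cdot(\chi\xi)\otimes(\chi\xi)}$. This limit increases to $H(\alpha,\alpha)$ as $\chi\uparrow1$.
\end{proof}

\subsection{The case of a bounded boundary}

We need to show that no persistence escapes to infinity. For this we modify the symmetric potentials far from the boundary.

\begin{proof}[Proof of Theorem~\ref{thm:rotb}, point 2]
Assume $S_n\to0$. For $R,\ell\ge1$ let $t_n(R)=\hat\alpha_n(\{r>R\})$. We claim that
\begin{equation}\label{eq:tight}
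t_n(R)\le4S_n+16\,\hat\alpha(\{r>\ell\})+\sqrt{a_n}\,\eta_\ell(R),
\end{equation}
where $\eta_\ell(R)$ does not depend on $n$ and tends to $0$ as $R\to\infty$.

We may assume $\alpha_n\ne0$. Let $\tilde\phi_n$ be equal to $\phi_n$ on $\{r\le R\}$ and to $w/(2\eps)$ elsewhere. Let $\tilde\phi=\phi+(4w/\eps)1_{r>\ell}$ and $\tilde\xi=e^{-\tilde\phi}\gamma_\alpha\le\xi$. Since $c(x,y)\ge(r(x)-r(y))^2\ge\frac34w(x)-3w(y)$,
\[
K\tilde\xi\le e^{-3w/(4\eps)}\br{e^{3w/\eps},\tilde\xi}\le\sqrt a\,e^{4\ell^2/\eps}e^{-3w/(4\eps)} .
\]
Hence $\br{e^{-\tilde\phi_n}\gamma_{\alpha_n},\tilde\xi}_K\le\br{\xi_n,\xi}_K+\sqrt{aa_n}\,e^{(4\ell^2-R^2/4)/\eps}$. Using \eqref{eq:SH}, \eqref{eq:self}, and \eqref{eq:weakH} with $(\tilde\phi_n,\tilde\phi)$, we obtain
\begin{equation}\label{eq:tight2}
\frac{S_n}\eps\ge\int_{r>R}\phi_n\dd\alpha_n-\frac{t_n(R)}{2\eps}-\frac4\eps\hat\alpha(\{r>\ell\})-\sqrt{aa_n}\,e^{(4\ell^2-R^2/4)/\eps}.
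\end{equation}
The inequality $\phi_n\ge u-e^{u-\phi_n}$ with $u=3w/(4\eps)$ gives
\[
\int_{r>R}\phi_n\dd\alpha_n\ge\frac{3t_n(R)}{4\eps}-\sqrt{a_n}\int_{r>R}e^{-w/(4\eps)}\dd\xi_n .
\]
As $\partial\Omega$ is bounded, $r(x)\ge|x|-C$ on $\Omega$. The norms $\|\xi_n\|_K$ are bounded by \eqref{eq:lowerK}. So by \eqref{eq:kernel} the last integral is $O(e^{-R^2/(8\eps)})$, uniformly in $n$. Together with \eqref{eq:tight2}, this proves \eqref{eq:tight}.

The set $\Omega\cap\{r\le1\}$ is bounded, so \eqref{eq:self} and \eqref{eq:kernel} give $a_n-t_n(1)\le C(1+\sqrt{a_n})$. Adding \eqref{eq:tight} with $R=\ell=1$ shows that $(a_n)_n$ is bounded. Letting $n$, then $R$, then $\ell$ tend to infinity in \eqref{eq:tight} shows that $(\hat\alpha_n)_n$ is tight in $\R^d$.

By \eqref{eq:vague}, every cluster point $t$ of $(a_n)_n$ therefore satisfies $\Psi(t)=t$. If $\alpha=0$, this gives $t=0$. Otherwise $\Psi(0)>0$, so $t>0$. The equation $\Psi(t)/\sqrt t=\sqrt t$ has at most one positive solution, so $t=a$.
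\end{proof}

\subsection{The case of an unbounded boundary}

Kernel norms do not detect mass that diffuses to infinity, see \cite{simon}. Here such mass can be placed along $\partial\Omega$, where the potentials vanish. It changes the normalization of $\gamma_\alpha$, and we compensate for this by modifying $\alpha$.

\begin{proof}[Proof of Theorem~\ref{thm:rotb}, point 3]
Fix $t>a$. Define $\alpha'\ge\alpha$ by $\hat\alpha'=\Phi_t[\xi]\xi$. Its total persistence is $\Psi(t)\le\sqrt{at}<t$. Let $\phi'=\log_+(we^{w/\eps}K\xi/\sqrt t)$. Then $\phi'/w$ is bounded, $\phi'$ vanishes on $\{r\le r_0\}$ for some $r_0>0$, and $\alpha'=(K\xi)\xi$ on $\{\phi'>0\}$.

Since $\partial\Omega$ is unbounded, for each $n$ there are points $x_1,\dots,x_n\in\Omega\cap\{r\le r_0\}$ at mutual distances at least $n$. Define $\alpha_n$ by
\[
\hat\alpha_n=\hat\alpha'+\frac{t-\Psi(t)}n\sum_{i=1}^n\delta_{x_i}.
\]
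Then $a_n=t$ and $e^{-\phi'}\gamma_{\alpha_n}=\xi+\sigma_n$, where $\sigma_n\ge0$ and $\|\sigma_n\|_K^2=O(1/n+e^{-n^2/\eps})$. By \eqref{eq:weakH},
\[
H(\alpha_n,\alpha_n)\le2\br{\phi',\alpha'}+\|\xi\|_K^2+o(1).
\]
The plan $K\cdot\xi\otimes\xi$ is admissible for $(\alpha_n,\alpha)$, and its density with respect to $K\cdot\gamma_{\alpha_n}\otimes\gamma_\alpha$ is at most $e^{-\phi'\oplus\phi}$. Thus
\[
H(\alpha_n,\alpha)\ge\br{\phi',\alpha'}+\br{\phi,\alpha}+\|\xi\|_K^2 .
\]
By \eqref{eq:SH} and \eqref{eq:self}, $S_n\to0$. On the other hand, $\FG(\alpha_n,\alpha)\ge(\sqrt t-\sqrt a)^2$. A diagonal argument with $t\to\infty$ concludes.
\end{proof}

On the half-plane, \eqref{eq:equiv} already fails for finite persistence diagrams. Take $n$ unit atoms at distance $n^{-1/2}$ from the diagonal and at mutual distances at least $n$. This is the case $\alpha=0$, $t=1$ of the construction.

\begin{remark}[Two further limitations]
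Both of them also occur on bounded domains.

First, \eqref{eq:equiv} is not uniform in $\eps$. If $\hat\alpha=\delta_x$ with $w(x)\le\eps$, then $\FG(\alpha,0)=1$, whereas \eqref{eq:weakH} with zero potentials gives $\SkFG_\eps(\alpha,0)\le e^2\eps/2$.

Second, $\SkFG_\eps(\cdot,\beta)$ fails to be convex for some $\beta$ as soon as $\partial\Omega$ contains two points $x_0\ne y_0$. Fix $s,t,b>0$, and let $\hat\alpha=s\delta_x+t\delta_y$ and $\hat\beta=b\delta_x$. For $(x,y)$ close to $(x_0,y_0)$ the atoms of $\alpha$ and $\beta$ are large, so $K\cdot\gamma_\alpha\otimes\gamma_\beta$ is admissible and $H(\alpha,\beta)=\br{\gamma_\alpha,\gamma_\beta}_K$. The same holds for the two symmetric terms. With $\rho=K(x_0,y_0)<1$, the limit of $\SkFG_\eps(\alpha,\beta)$ as $(x,y)\to(x_0,y_0)$ is thus
\[
\frac\eps2\Big(\frac{s^2+2\rho st+t^2}{s+t}+b-2\sqrt b\,\frac{s+\rho t}{\sqrt{s+t}}\Big).
\]
On the segment $s+\rho t=1$ the last term is strictly concave. For large $b$, midpoint convexity is therefore strictly violated in the limit, and hence also for $(x,y)$ close to $(x_0,y_0)$.
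\end{remark}

\section{A jointly convex homogeneous model}\label{sec:model}

We now describe a regularization that involves no normalization by total masses. Add a cemetery point $\dagger$ to $\R^d$. Let $N_\eps(z)\propto e^{-2|z|^2/\eps}$ be the centered Gaussian density with covariance $\frac\eps4 I$. For $x\in\R^d$, define a probability measure on $\R^d\sqcup\{\dagger\}$ by
\[
k_x=e^{-w(x)/\eps}\,\delta_\dagger+\theta(x)\,N_\eps(z-x)\dd z,\qquad\theta=1-e^{-w/\eps}.
\]

\begin{definition}
Let $\alpha,\beta\in\Mc$. A pair $(p,q)$ of Markov kernels from $\Omega$ to $\R^d\sqcup\{\dagger\}$ is \emph{feasible} if $\int p_x\dd\alpha(x)$ and $\int q_y\dd\beta(y)$ have the same restriction $\eta$ to $\R^d$. The \emph{midpoint regularization} of OTB is
\[
\MFG_\eps(\alpha,\beta)=\eps\inf_{(p,q)\text{ feasible}}\Big(\int\KL(p_x|k_x)\dd\alpha(x)+\int\KL(q_y|k_y)\dd\beta(y)\Big).
\]
\end{definition}

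\paragraph{Interpretation.} The particles of both measures either diffuse or are absorbed, and we pay the entropy needed to make the surviving populations agree. Absorbing a particle at $x$ costs exactly $\eps\KL(\delta_\dagger|k_x)=w(x)$. Near the boundary $\theta\alpha\approx\hat\alpha/\eps$, so the reweighting used in \cite{lacombe} reappears.

Without the cemetery, the minimization is the entropic barycenter problem for two measures with Lebesgue reference \cite{benamou,chizat}. Cemetery states are used for Schr\"odinger bridges in \cite{chen}. What is specific here is the choice of the absorption probability, and the use of the optimal value as a divergence.

\paragraph{Scaling.} Dilating space by $\eps^{-1/2}$ turns $\MFG_\eps/\eps$ into $\MFG_1$, and divides $\FG$, $\Pers$ and $w$ by $\eps$. In the remaining proofs we therefore take $\eps=1$, and write $N=N_1$ and $D=\MFG_1$. We then have $\frac w{1+w}\le\theta\le\min(1,w)$.

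\begin{proposition}\label{prop:basic}
\begin{enumerate}
\item $\MFG_\eps$ is symmetric, $1$-homogeneous and jointly convex. It satisfies $\MFG_\eps(\alpha,\alpha)=0$, $\MFG_\eps(\alpha,0)=a$ and $\MFG_\eps(\alpha,\beta)\le a+b$.
\item Let $\psi:\R^d\to\R$ be Borel, and set $\psi(\dagger)=0$. Assume that $\psi$ is bounded, or that it has linear growth and $\alpha,\beta$ have bounded supports. Then
\begin{equation}\label{eq:weakD}
\MFG_\eps(\alpha,\beta)\ge-\eps\int\log\br{e^\psi,k_x}\dd\alpha(x)-\eps\int\log\br{e^{-\psi},k_y}\dd\beta(y).
\end{equation}
\item With $P=N_\eps*(\theta\alpha)$ and $Q=N_\eps*(\theta\beta)$,
\begin{equation}\label{eq:hell}
\MFG_\eps(\alpha,\beta)\ge\eps\,\|\sqrt P-\sqrt Q\|_{L^2}^2 .
\end{equation}
In particular, $\MFG_\eps(\alpha,\beta)=0$ only if $\alpha=\beta$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. The feasible pairs are the same for $(\alpha,\beta)$ and $(\lambda\alpha,\lambda\beta)$, which gives homogeneity. Let $(p,q)$ and $(p',q')$ be feasible for $(\alpha,\beta)$ and $(\alpha',\beta')$. The kernel $\frac{\mathrm d\alpha}{\mathrm d(\alpha+\alpha')}p+\frac{\mathrm d\alpha'}{\mathrm d(\alpha+\alpha')}p'$ and its analogue for $q,q'$ are feasible for the sums. By convexity of $\KL$, $D$ is subadditive, hence jointly convex. The remaining claims follow from the pairs $(k,k)$ and $(\delta_\dagger,\delta_\dagger)$, since $p=\delta_\dagger$ is forced when $\beta=0$.

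2. Under either assumption, $|\log\br{e^{\pm\psi},k_x}|\le\log\br{e^{|\psi|},k_x}\le C\theta(x)$ on the supports, and $\theta$ is $(\alpha+\beta)$-integrable. Consider a feasible pair of finite cost. Applying \eqref{eq:dv} to $1_{\R^d}$ and to $|\psi|$ shows that $\eta$ is finite and that $\psi\in L^1(\eta)$. Apply \eqref{eq:dv} to $(\psi,p_x)$ and to $(-\psi,q_y)$, integrate, and add. The terms $\pm\br{\psi,\eta}$ cancel.

3. Since $-\log s\ge1-s$, \eqref{eq:weakD} gives $D\ge\int(1-e^\psi)P+(1-e^{-\psi})Q$. Take for $\psi$ the truncations of $\frac12\log(Q/P)$, and use monotone convergence. Finally, $P=Q$ implies $\theta\alpha=\theta\beta$ because $\FF N$ does not vanish.
\end{proof}

\paragraph{Dual and Sinkhorn algorithm.} The first order condition in \eqref{eq:weakD} leads to the following analogue of the iterative Bregman projections of \cite{benamou}. Starting from $f_0=g_0=0$, set
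\begin{equation}\label{eq:sinkhorn}
\begin{gathered}
\psi_t=\frac12\log\frac{N_\eps*(e^{g_t/\eps}\theta\beta)}{N_\eps*(e^{f_t/\eps}\theta\alpha)},\\
f_{t+1}(x)=-\eps\log\br{e^{\psi_t},k_x},\qquad g_{t+1}(y)=-\eps\log\br{e^{-\psi_t},k_y}.
\end{gathered}
\end{equation}
These iterates are unchanged when $(\alpha,\beta)$ is replaced by $(\lambda\alpha,\lambda\beta)$. The proofs of the next two propositions are in the appendix. Section~\ref{sec:comparison} does not use them.

\begin{proposition}\label{prop:sinkhorn}
Let $\alpha,\beta\in\Mc\setminus\{0\}$ be supported in a closed ball $X$. Then $(f_t,g_t)$ converges geometrically in $\mathcal C(X)^2$ to a fixed point $(f,g)$ of \eqref{eq:sinkhorn}. With $\psi$ the corresponding function, the kernels $p_x=e^{f(x)/\eps+\psi}k_x$ and $q_y=e^{g(y)/\eps-\psi}k_y$ are optimal, and
\[
\MFG_\eps(\alpha,\beta)=\br{f,\alpha}+\br{g,\beta}.
\]
\end{proposition}

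\begin{proposition}[Continuity]\label{prop:cont}
If $\FG(\alpha_n,\alpha)\to0$ and $\FG(\beta_n,\beta)\to0$, then $\MFG_\eps(\alpha_n,\beta_n)\to\MFG_\eps(\alpha,\beta)$.
\end{proposition}

\section{Comparison with unregularized Optimal Transport with Boundary}\label{sec:comparison}

\subsection{Statement and consequences}

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $d$, such that for every domain $\Omega$, all $\alpha,\beta\in\Mc$, all $\eps>0$ and all $h\in(0,1]$,
\begin{equation}\label{eq:main}
\tfrac12\MFG_\eps(\alpha,\beta)\le\FG(\alpha,\beta)\le Ce^{1/h^2}\MFG_\eps(\alpha,\beta)+C\Big(h\,\Pers(\beta)+\int r\min(r,h\sqrt\eps)\dd\beta\Big).
\end{equation}
Moreover, $\MFG_\eps(\alpha,\beta)\to\FG(\alpha,\beta)$ as $\eps\to0$.
\end{theorem}

The error term in \eqref{eq:main} does not depend on $\alpha$, and it vanishes as $h\to0$ at fixed $\eps$.

\begin{corollary}\label{cor:main}
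Let $\Omega$ be any domain.
\begin{enumerate}
\item For every bounded sequence $\eps_n>0$, one has $\MFG_{\eps_n}(\alpha_n,\beta)\to0$ if and only if $\FG(\alpha_n,\beta)\to0$.
\item If $\Pers(\beta)+\eps\,m(\beta)\le M$ and $0<\MFG_\eps(\alpha,\beta)\le e^{-2}M$, then, with $C=C(d)$,
\begin{equation}\label{eq:rate}
\FG(\alpha,\beta)\le\frac{CM}{\sqrt{\log\big(M/\MFG_\eps(\alpha,\beta)\big)}} .
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
1. One implication is the left inequality in \eqref{eq:main}. For the other, bound $\eps_n$ by its supremum in the error term. Let $n\to\infty$, then $h\to0$ using dominated convergence.

2. Take $h^{-2}=\frac12\log(M/\MFG_\eps)$. Then $e^{1/h^2}\MFG_\eps=Me^{-1/h^2}\le Mh$. By the Cauchy--Schwarz inequality, $\int rh\sqrt\eps\dd\beta\le h\sqrt{\eps\,m(\beta)\,b}\le Mh$.
\end{proof}

\subsection{Comparison at the scale of the regularization}

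\begin{lemma}\label{lem:coarse}
Let $\eps=1$ and $\delta\in(0,1)$. Then
\[
D\le2\,\FG,\qquad D\le\FG+\br{\log(1+w),\alpha+\beta},\qquad(1-\delta)\FG\le D+\delta^{-d/2}\br{\theta,\alpha+\beta}.
\]
\end{lemma}

The first bound is the left inequality in \eqref{eq:main}. After rescaling, the error terms in the other two involve $\eps\log(1+w/\eps)$ and $\eps(1-e^{-w/\eps})$. Both are at most $w$ and tend to $0$ with $\eps$. Dominated convergence, followed by $\delta\to0$, then gives $\MFG_\eps\to\FG$.

\begin{proof}
\emph{Upper bounds.} For $x,y\in\Omega$ write $s=r(x)$, $s'=r(y)$ and $t=|x-y|\ge|s-s'|$. The measure $\sqrt{k_xk_y}$ has mass
\[
B(x,y)=e^{-(s^2+s'^2)/2}+\sqrt{\theta(x)\theta(y)}\,e^{-t^2/2},
\]
and $k_{xy}=\sqrt{k_xk_y}/B$ satisfies $\KL(k_{xy}|k_x)+\KL(k_{xy}|k_y)=-2\log B$. Disintegrate an admissible plan as $\pi=\alpha(\mathrm dx)\pi_x(\mathrm dy)$, and set
\[
p_x=\int k_{xy}\dd\pi_x(y)+(1-m(\pi_x))\delta_\dagger .
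\]
Define $q$ symmetrically. This pair is feasible, and by convexity of $\KL$,
\[
D\le\br{-2\log B,\pi}+\br{w,\alpha-\pi_1}+\br{w,\beta-\pi_2}.
\]

It remains to bound $B$ from below. The function $\vartheta(s)=\arccos e^{-s^2/2}$ vanishes at $0$ and has the positive decreasing derivative $s/\sqrt{e^{s^2}-1}$. So $|\vartheta(s)-\vartheta(s')|\le\vartheta(t)$, and
\[
B\ge e^{-t^2/2}\cos\big(\vartheta(s)-\vartheta(s')\big)\ge e^{-t^2}.
\]
This proves the first bound. Using $s^2+s'^2\le t^2+2ss'$, $\theta\ge w/(1+w)$ and $e^{-u}+u\ge1$, we also get
\[
B\ge e^{-t^2/2}\,\frac{e^{-ss'}+ss'}{\sqrt{(1+s^2)(1+s'^2)}}\ge\frac{e^{-t^2/2}}{\sqrt{(1+s^2)(1+s'^2)}},
\]
which proves the second.

\emph{Lower bound.} Let $(p,q)$ be feasible with finite cost. On $\Omega\times\R^d$, the finite measures $\alpha(\mathrm dx)p_x(\mathrm dz)$ and $\beta(\mathrm dy)q_y(\mathrm dz)$ have the same $z$-marginal. Glue them into a measure $\Gamma(\mathrm dx,\mathrm dy,\mathrm dz)$, and let $\pi$ be its $(x,y)$-marginal. Then $\alpha-\pi_1=p_x(\dagger)\alpha$ and $\beta-\pi_2=q_y(\dagger)\beta$. Define
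\[
L_x(z)=2|x-z|^2,\qquad L_x(\dagger)=w(x).
\]
As $c(x,y)\le L_x(z)+L_y(z)$, we have $\cost(\pi)\le\int\br{L_x,p_x}\dd\alpha+\int\br{L_y,q_y}\dd\beta$. The third bound follows from \eqref{eq:dv} with $u=(1-\delta)L_x$, since
\[
\br{e^{(1-\delta)L_x},k_x}=e^{-\delta w(x)}+\delta^{-d/2}\theta(x)\le1+\delta^{-d/2}\theta(x).\qedhere
\]
\end{proof}

\subsection{Below the scale of the regularization}

To prove the right inequality in \eqref{eq:main}, we split each measure in two. Far from the boundary, the plan obtained by gluing is accurate enough. Closer to it, we build a finer plan by deconvolving \eqref{eq:hell} with a band-limited kernel. This is a standard device for mixing measures, see for instance \cite{nguyen}.

Fix an even Schwartz function $J\ge0$ with $\int J=1$, $J(0)>0$ and $\FF J$ supported in the unit ball. A multiple of $|\FF\zeta|^2$ works, for an even bump function $\zeta\geq0$ supported in $B(0,1/2)$. Let $J_h=h^{-d}J(\cdot/h)$.

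\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the right inequality in \eqref{eq:main} remains. Take $\eps=1$. The constants $C$ below depend only on $d$. Let $D=D(\alpha,\beta)$, $\mu=\theta\alpha$, $\nu=\theta\beta$, and
\[
R=h^{-2}\geq 1,\qquad\chi=\frac w{R^2+w}.
\]

\emph{Step 1: a priori bounds.} By \eqref{eq:hell}, $\sqrt{m(\mu)}\le\sqrt{m(\nu)}+\sqrt D$, and $m(\nu)\le b$. Lemma~\ref{lem:coarse} with $\delta=1/2$ gives $\FG(\alpha,\beta)\le C(b+D)$. By Lemma~\ref{lem:cv}, and by \eqref{eq:hell} with the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:apriori}
a\le C(b+D),\qquad\|P-Q\|_{L^1}\le C\sqrt{D(b+D)} .
\end{equation}

\emph{Step 2: reweighting a plan.} Let $\sigma,\sigma'$ be measures on $\Omega$, let $\kappa$ satisfy $\kappa_1\le\sigma$ and $\kappa_2\le\sigma'$, and let $F\ge0$ be such that $F\sigma,F\sigma'\in\Mc$. Let $\Delta_F=\min(\Delta^1,\Delta^2)$, where
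\begin{align*}
\Delta^1(x,y)&=\min(F(x),F(y))\,c(x,y)+w(x)(F(x)-F(y))_++w(y)(F(y)-F(x))_+,\\
\Delta^2(x,y)&=w(x)F(x)+w(y)F(y).
\end{align*}
The plan $1_{\Delta^1\le\Delta^2}\min(F(x),F(y))\,\kappa$ is admissible for $(F\sigma,F\sigma')$. Computing its cost gives
\begin{equation}\label{eq:reweight}
\FG(F\sigma,F\sigma')\le\br{\Delta_F,\kappa}+\br{wF,\sigma-\kappa_1}+\br{wF,\sigma'-\kappa_2}.
\end{equation}

\emph{Step 3: the far part.} Let $(p,q)$, $\Gamma$, $\pi$ and $L$ be as in the proof of the lower bound in Lemma~\ref{lem:coarse}. Suppose that $r(x)\ge r(y)$. Then $0\le\chi(x)-\chi(y)\le2r(x)|x-y|/(R^2+w(x))$, so
\[
\Delta_\chi\le\chi(x)c+2\chi(x)r(x)|x-y|\le hw(x)+\frac2h\chi(x)c .
\]
Now use $c\le L_x+L_y$, $\chi\le1$ and $R\chi\le h^2w$. By symmetry, for all $x,y\in\Omega$ and $z\in\R^d$,
\[
\Delta_\chi(x,y)\le5h\,(w(x)+w(y))+\frac2h\big((L_x(z)-R)_++(L_y(z)-R)_+\big).
\]
Likewise, $w(x)\chi(x)\le h^2w(x)+(L_x(\dagger)-R)_+$. Inequality \eqref{eq:reweight} with $\kappa=\pi$ gives
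\[
\FG(\chi\alpha,\chi\beta)\le5h(a+b)+\frac2h\Big(\int\br{(L_x-R)_+,p_x}\dd\alpha+\int\br{(L_y-R)_+,q_y}\dd\beta\Big).
\]
Moreover,
\[
\br{e^{(L_x-R)_+/2},k_x}\le1+e^{-R/2}\big(1_{w(x)>R}+2^{d/2}\theta(x)\big)\le1+Ch^2w(x).
\]
By \eqref{eq:dv}, $\br{(L_x-R)_+,p_x}\le2\KL(p_x|k_x)+Ch^2w(x)$. Taking the infimum over $(p,q)$, we get
\begin{equation}\label{eq:far}
\FG(\chi\alpha,\chi\beta)\le\frac{4D}h+Ch(a+b).
\end{equation}

\emph{Step 4: a finer plan.} Since $\FF N(s)=e^{-|s|^2/8}$, we have $J_h=W_h*N$ with $\FF W_h(s)=\FF J(hs)\,e^{|s|^2/8}$. This last function is supported in $\{|s|\le1/h\}$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\|W_h\|_{L^1}\le C\|\FF W_h\|_{H^d}\le Ch^{-C}e^{1/(8h^2)}\le Ce^{1/(4h^2)} .
\]
Set $\bar\mu=J_h*\mu$, $\bar\nu=J_h*\nu$ and $\tau=\|\bar\mu-\bar\nu\|_{L^1}$. As $\bar\mu-\bar\nu=W_h*(P-Q)$, \eqref{eq:apriori} gives
\begin{equation}\label{eq:tau}
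R^2\tau\le Ch^{-4}e^{1/(4h^2)}\sqrt{D(b+D)}\le hb+Ce^{1/h^2}D .
\end{equation}
Let $\kappa$ be the $(x,y)$-marginal of
\[
\Gamma'=\frac{J_h(z-x)J_h(z-y)}{\max(\bar\mu(z),\bar\nu(z))}\,\mu(\mathrm dx)\,\nu(\mathrm dy)\dd z\qquad(\text{with }0/0=0).
\]
The $(x,z)$-marginal of $\Gamma'$ is at most $J_h(z-x)\mu(\mathrm dx)\dd z$, and similarly for the $(y,z)$-marginal. Its mass is $\int\min(\bar\mu,\bar\nu)$. Hence $\kappa_1\le\mu$, $\kappa_2\le\nu$, and $m(\mu-\kappa_1)+m(\nu-\kappa_2)=\tau$.

\emph{Step 5: the near part.} Let $F=(1-\chi)/\theta$, so that $F\mu=(1-\chi)\alpha$ and $F\nu=(1-\chi)\beta$. One has $wF\le\min(1+w,R^2)$. As a function of $r$,
\[
\Big|\frac{\mathrm d\log F}{\mathrm dr}\Big|=\frac{2r}{R^2+r^2}+\frac{2r}{e^{r^2}-1}\le\frac4r .
\]
Let $t=|x-y|$. If $t\le r(x)/2$, then $|F(y)-F(x)|\le CF(x)t/r(x)$ and $w(y)\le3w(x)$, so $\Delta^1\le Cw(x)F(x)\,t/r(x)$. If $t>r(x)/2$, then $\Delta^2\le2+w(x)+w(y)\le2+13t^2$. In both cases,
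\[
\Delta_F(x,y)\le\Lambda(x,t):=C(1+w(x))\min\Big(1,\frac t{r(x)}\Big)+Ct^2 .
\]
The function $\Delta_F$ is symmetric, $\Lambda$ increases with $t$, and $t\le2\max(|x-z|,|y-z|)$. Hence $\Delta_F(x,y)\le\Lambda(x,2|x-z|)+\Lambda(y,2|y-z|)$ for every $z$. With $\omega=h/(h+r)$,
\[
\int\Lambda(x,2|u|)J_h(u)\dd u\le C(1+w(x))\min\Big(1,\frac h{r(x)}\Big)+Ch^2\le C\omega(x)+Ch(1+w(x)).
\]
Integrating against $\Gamma'$ and using $(1+w)\theta\le2w$, we obtain
\[
\br{\Delta_F,\kappa}\le C\br{\omega,\mu+\nu}+Ch(a+b).
\]

We now remove $\mu$ from this bound. On $\R^d$ one has $\omega\le1$ and $\omega(z)\le(1+|z-x|/h)\,\omega(x)$ for all $x,z$. Thus $C^{-1}\omega\le J_h*\omega\le C\omega$, and
\[
C^{-1}\br{\omega,\mu}\le\int\omega\bar\mu\le\int\omega\bar\nu+\tau\le C\br{\omega,\nu}+\tau .
\]
Also $\br{\omega,\nu}\le\int r\min(r,h)\dd\beta$. Inequality \eqref{eq:reweight} therefore gives
\begin{equation}\label{eq:near}
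\FG\big((1-\chi)\alpha,(1-\chi)\beta\big)\le CR^2\tau+Ch(a+b)+C\int r\min(r,h)\dd\beta .
\end{equation}

By subadditivity, $\FG(\alpha,\beta)$ is at most the sum of \eqref{eq:far} and \eqref{eq:near}. Inserting \eqref{eq:apriori} and \eqref{eq:tau} proves \eqref{eq:main}.
\end{proof}

\subsection{Optimality of the rate}

The following example uses rapidly oscillating perturbations, as in the lower bounds for deconvolution \cite{fan}.

\begin{proposition}\label{prop:sharp}
Let $\Omega=\R\setminus\{-1,1\}$ and $\eps=1$. There are $M,c_0>0$ and measures $\alpha_h,\beta_h$, each satisfying $\Pers+m\le M$, such that $\MFG_1(\alpha_h,\beta_h)\to0$ as $h\to0$ and, for small $h$,
\[
\FG(\alpha_h,\beta_h)\ge\frac{c_0}{\sqrt{\log\big(M/\MFG_1(\alpha_h,\beta_h)\big)}}>0 .
\]
\end{proposition}

\begin{proof}
The even function $|u|J(u)$ is not smooth, so its Fourier transform is not compactly supported. Choose $s_0\ge6$ such that $I=\int|u|J(u)\cos(s_0u)\dd u\ne0$. The function $V(x)=\cos^2(\pi x/2)/\theta(x)$ is bounded on $\Omega$. Since $r(x)=1-|x|$ near $0$, we have $V(x)=V(0)+v|x|+O(x^2)$ on $\Omega$, with $v>0$. For $h\le1$, let $\alpha_h$ and $\beta_h$ have densities
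\[
V(x)J_h(x)\big(1\pm\cos(s_0x/h)\big).
\]
Then $\br{(1+w)^2,\alpha_h+\beta_h}$ is bounded uniformly in $h$, and the mass outside $[-\frac12,\frac12]$ is $O(h^2)$.

As $\FF J(s_0)=0$, we have $m(\alpha_h)-m(\beta_h)=2vIh+O(h^2)$. Every admissible plan leaves a mass at least $|m(\alpha_h)-m(\beta_h)|$ unmatched, and $w\ge\frac14$ on $[-\frac12,\frac12]$. Hence $\FG(\alpha_h,\beta_h)\ge v|I|h/4$ for small $h$.

The Fourier transform of $\theta(\alpha_h-\beta_h)=2\cos^2(\pi x/2)J_h(x)\cos(s_0x/h)\dd x$ vanishes on $[-1/h,1/h]$. It is bounded uniformly in $h$, and so is its derivative. Therefore
\[
\|P-Q\|_{L^1}\le C\|\FF(P-Q)\|_{H^1}\le Ce^{-1/(9h^2)} .
\]
Let $p_x=\min(1,Q/P)\,k_x$ on $\R$, and send the removed mass $t_x\le1$ to $\dagger$. Define $q$ symmetrically. This pair is feasible, $\int t_x\dd\alpha_h=\int(P-Q)_+$, and
\[
\KL(p_x|k_x)\le(e^{-w(x)}+t_x)\log(1+t_xe^{w(x)})\le(1+w(x))\,t_x .
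\]
By the Cauchy--Schwarz inequality, $D(\alpha_h,\beta_h)\le C\|P-Q\|_{L^1}^{1/2}\le Ce^{-1/(18h^2)}$. Since $\alpha_h\neq\beta_h$, this quantity is positive, and the claim follows.
\end{proof}

\section{Discussion}

For the ROTB model, Theorem~\ref{thm:rotb} settles the range of validity of \eqref{eq:equiv}. When $\SkFG_\eps$ is used on persistence diagrams that do not stay in a fixed bounded region, their total persistences have to be controlled separately.

The midpoint model removes this restriction, and shows that homogeneity is compatible with joint convexity. It is a different functional, and we do not claim that it is a reparametrization of the one in \cite{lacombe}. Its cost is that the iterations \eqref{eq:sinkhorn} involve an integral over the midpoint $z$, which must be discretized. This is mild for planar diagrams, but not in high dimension.

The construction is specific to the quadratic cost. Also, Proposition~\ref{prop:sharp} uses a point at which the distance to the boundary is not differentiable. We do not know the optimal rate in \eqref{eq:rate} for the half-plane itself.

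\appendix
\section{Delayed proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cv}]
Let $\zeta$ be $1$-Lipschitz on $\R^d$ and zero outside $\Omega$, so that $|\zeta|\le r$. Let $\pi$ be admissible. In $L^2(\pi)\oplus L^2(\alpha-\pi_1)\oplus L^2(\beta-\pi_2)$, the vectors $(\zeta(x),\zeta,0)$ and $(\zeta(y),0,\zeta)$ are at squared distance at most $\cost(\pi)$. Therefore
\[
\big|\|\zeta\|_{L^2(\alpha)}-\|\zeta\|_{L^2(\beta)}\big|^2\le\FG(\alpha,\beta).
\]
The choice $\zeta=r$ gives the first claim. Every non-negative function in $\mathcal C_c(\Omega)$ is a uniform limit of squares of Lipschitz functions supported in a fixed compact subset of $\Omega$. So $\FG(\alpha_n,\alpha)\to0$ implies $a_n\to a$ and $\hat\alpha_n\to\hat\alpha$ vaguely on $\Omega$, hence weakly.

Conversely, assume weak convergence and let $\delta>0$. Choose finitely many disjoint Borel sets $E_i$, relatively compact in $\Omega$, such that
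\[
\alpha(\partial E_i)=0,\qquad\mathrm{diam}(E_i)^2\le\delta\inf_{E_i}w,\qquad\hat\alpha\Big(\Omega\setminus\bigcup_iE_i\Big)\le\delta .
\]
Then $\alpha_n(E_i)\to\alpha(E_i)$, and the $\hat\alpha_n$-mass of $\Omega\setminus\bigcup_iE_i$ also converges to its $\hat\alpha$-mass. Matching a mass $\min(\alpha_n(E_i),\alpha(E_i))$ inside each $E_i$ gives $\limsup_n\FG(\alpha_n,\alpha)\le\delta a+2\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sinkhorn}]
Take $\eps=1$. The constants below depend only on $X$, on $\max_Xw$, and on positive upper and lower bounds for $m(\theta\alpha)$ and $m(\theta\beta)$. Write $(f,g)\mapsto\psi\mapsto(f^+,g^+)$ for one step of \eqref{eq:sinkhorn}. For $M\geq0$, let
\[
\mathcal S_M=\{(f,g)\in\mathcal C(X)^2:\ -M\le f,g\le w\}.
\]
For $x\in X$ one has $|\log N(z-x)-\log N(z)|\le C(1+|z|)$. So $(f,g)\in\mathcal S_M$ implies $|\psi(z)|\le M/2+C(1+|z|)$. Since $e^{-f^+}=e^{-w}+\theta\,N*e^\psi$, we get $-M/2-C_1\le f^+\le w$, with $C_1$ independent of $M$. The same holds for $g^+$. Thus $\mathcal S_M$ is stable for $M=2C_1$. It is closed, convex, and contains $(0,0)$.

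Differentiate along a segment of $\mathcal S_M$. One has $|\dot\psi|\le\max(\|\dot f\|_\infty,\|\dot g\|_\infty)$ and $\dot f^+(x)=-\int_{\R^d}\dot\psi\dd p_x$, where $p_x=e^{f^+(x)+\psi}k_x$ is a probability measure. Its atom at $\dagger$ has mass $e^{f^+(x)-w(x)}\ge e^{-M-\max_Xw}$. The same holds for $g^+$. The step is therefore a contraction of $\mathcal S_M$, with ratio $1-e^{-M-\max_Xw}$.

At the fixed point, both $\int p_x\dd\alpha$ and $\int q_y\dd\beta$ have density $\big(N*(e^f\theta\alpha)\cdot N*(e^g\theta\beta)\big)^{1/2}$ on $\R^d$. So $(p,q)$ is feasible. Its cost is $\br{f,\alpha}+\br{\psi,\eta}+\br{g,\beta}-\br{\psi,\eta}$, where all terms are finite. This equals the lower bound \eqref{eq:weakD}, so the pair is optimal.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cont}]
Take $\eps=1$. Suppose first that all the measures are supported in a fixed compact subset of $\Omega$, and that $\alpha,\beta\ne0$. The constants of the previous proof are then uniform for large $n$. By the formula $e^{-f}=e^{-w}+\theta\,N*e^\psi$, the optimal potentials are uniformly bounded and uniformly Lipschitz on $X$. Use in \eqref{eq:weakD} the optimal $\psi$ of each of the pairs $(\alpha_n,\beta_n)$ and $(\alpha,\beta)$ for the other pair. This bounds $|D(\alpha_n,\beta_n)-D(\alpha,\beta)|$ by the supremum of $|\br{f,\alpha_n-\alpha}|+|\br{g,\beta_n-\beta}|$ over a bounded family of Lipschitz functions, which tends to $0$.

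For the general case, let $A(\alpha,\beta)=a+b-D(\alpha,\beta)\ge0$. We claim that for $\sigma\in\Mc$ and $\lambda\ge1$,
\begin{gather}
A(\alpha,\beta)\le A(\alpha+\sigma,\beta)\le A(\alpha,\beta)+A(\sigma,\beta),\label{eq:A1}\\
A(\sigma,\beta)\le\lambda\Pers(\sigma)+\br{u_\lambda,\beta},\qquad u_\lambda=\log\Big(1+\frac{e^w-1}\lambda\Big)\le w.\label{eq:A2}
\end{gather}
Inequality \eqref{eq:A2} is \eqref{eq:weakD} with $\psi=\log\lambda$, combined with $1+\lambda(e^w-1)\le e^{\lambda w}$. The left inequality in \eqref{eq:A1} follows from the subadditivity of $D$.

For the right inequality, let $(p,q)$ be feasible for $(\alpha+\sigma,\beta)$ with finite cost. Split $\eta=\eta'+\eta''$ into the contributions of $\alpha$ and $\sigma$. On $\R^d$ let $q'_y=\frac{\mathrm d\eta'}{\mathrm d\eta}q_y$ and $q''_y=q_y-q_y'$, and complete both by mass at $\dagger$. Then $(p,q')$ is feasible for $(\alpha,\beta)$, and $(p,q'')$ is feasible for $(\sigma,\beta)$. One has $q'_y+q''_y=q_y+\delta_\dagger$, and the densities of $q'_y,q''_y$ lie pointwise between those of $q_y$ and $\delta_\dagger$. By convexity of $s\log s$,
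\[
\KL(q'_y|k_y)+\KL(q''_y|k_y)\le\KL(q_y|k_y)+w(y).
\]
Thus $D(\alpha,\beta)+D(\sigma,\beta)\le D(\alpha+\sigma,\beta)+b$, which is the desired inequality.

Note that $u_\lambda\to0$ pointwise as $\lambda\to\infty$. If $\alpha=0$, then \eqref{eq:A2} gives $\limsup_nA(\alpha_n,\beta_n)\le\br{u_\lambda,\beta}$ for every $\lambda$. So $A(\alpha_n,\beta_n)\to0=A(0,\beta)$. The case $\beta=0$ is symmetric. Otherwise, for $\chi\in\mathcal C_c(\Omega)$ with $0\le\chi\le1$, \eqref{eq:A1} and \eqref{eq:A2} give
\[
0\le A(\alpha_n,\beta_n)-A(\chi\alpha_n,\chi\beta_n)\le\br{\lambda(1-\chi)w+u_\lambda,\ \alpha_n+\beta_n},
\]
and the same holds for $(\alpha,\beta)$. By Lemma~\ref{lem:cv}, the right-hand side converges to its value at $(\alpha,\beta)$. This value can be made arbitrarily small by choosing first $\lambda$ and then $\chi$, with $\chi\alpha,\chi\beta\ne0$. The compactly supported case, applied to $(\chi\alpha_n,\chi\beta_n)$, concludes the proof.
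\end{proof}

\end{document}
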